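# A SHORT PROOF OF THE DUALITY THEOREM FOR VECTORIAL NONCONVEX OPTIMIZATION BY MAXIMAL CONES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Fenchel–Rockafellar duality extends to operators with values in an ordered linear space having the least upper bound property. Zălinescu [9, Th. 2.3] established it for a perturbation operator which need not be convex. He assumes a relative interiority condition and the existence of the infimum of the convexified problem. He concludes that the convex hull of the operator exists, that the dual problem attains this infimum, and that primal optimality without duality gap is described by a subdifferential. His proof constructs a convex marginal operator and applies to it the subgradient theorem of Zowe [11], in which the main difficulty lies. One can also start from separation theorems in product spaces ([6]) or from Hahn–Banach theorems for relations ([2], [5], [8], [10]). Written out in full, the shortest proofs known to us either extend a linear operator one dimension at a time or construct a minimal sublinear operator.

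We prove the whole theorem without either construction, using only Zorn's lemma and linear algebra. We enlarge a cone in the product space to a maximal cone $M$ whose fibre over the origin is positive. The lower bounds of each fibre of $M$ then form the corresponding fibre of $-M$. Hence the two fibres meet in exactly one point, and the linear subspace $M\cap(-M)$ is the graph of an operator. This operator yields a solution of the dual problem.

The first section contains the definitions. The second contains the complete proof (Theorems 2.1 and 2.2), followed by remarks on its sources and a comparison with the earlier arguments. In the third we recover the results usually quoted in such proofs, and show that the axiom of choice cannot be avoided at this level of generality.

## 1. Preliminary Definitions

Let $X,Y,Z$ be real linear spaces. We write $L(Y,Z)$ for the space of linear operators from $Y$ to $Z$, and $P_Y$ for the projection of a product onto its factor $Y$. A *convex cone* is a nonempty set stable under addition and under multiplication by scalars in $R^+=[0,\infty)$.

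The space $Z$ is ordered by a convex cone $Z^+$ and has the *least upper bound property* (l.u.b.p.): nonempty sets bounded above have suprema, and so nonempty sets bounded below have infima. It need not be a lattice. As in [9], we take $Z^+\cap(-Z^+)=\{0\}$; Remark 2.1 removes this convention. For $B\subset Z$, the notation $c\le B$ means that $c$ is a lower bound of $B$. The *fibre* of $M\subset Y\times Z$ over $y$ is
$$M(y)=\{z\mid (y,z)\in M\}.$$

For a set $A$, $\operatorname{co}A$ is its convex hull and $\operatorname{cone}A=\bigcup_{\lambda\ge0}\lambda A$. The latter is a convex cone when $A$ is nonempty and convex. Both operations commute with linear maps. The *algebraic relative interior* ${}^iA$ consists of the points $a\in A$ such that, for each $y$ in the affine hull of $A$, one has $a+\alpha(y-a)\in A$ for all small $\alpha>0$. Thus, if $0\in{}^iA$, then $\operatorname{cone}A$ equals the affine hull of $A$ and is a linear subspace.

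Let $\Phi:D\subset X\times Y\to Z$, with $D\ne\emptyset$, and let $\operatorname{epi}\Phi=\{(x,y,z)\mid (x,y)\in D,\ \Phi(x,y)\le z\}$. The *convex hull* of $\Phi$ is said to exist if
$$\operatorname{co}\Phi(x,y)=\inf\{z\mid (x,y,z)\in\operatorname{co}(\operatorname{epi}\Phi)\}$$
exists for every $(x,y)\in\operatorname{co}D$. The *conjugate* of $\Phi$ is
$$\Phi^c(S,T)=\sup\{Sx+Ty-\Phi(x,y)\mid (x,y)\in D\},$$
defined on the set $\tilde D$ of those $(S,T)\in L(X,Z)\times L(Y,Z)$ for which the supremum exists. Finally, $(S,T)\in\partial\Phi(x_0,y_0)$ means that $(x_0,y_0)\in D$ and
$$\Phi(x_0,y_0)+S(x-x_0)+T(y-y_0)\le\Phi(x,y)\qquad\forall (x,y)\in D.$$

## 2. Maximal Cones and Duality

We begin with a statement about sets.

**Theorem 2.1.** *Let $Z$ have the l.u.b.p., and let $K\subset Y\times Z$ be a convex cone such that $W=P_Y(K)$ is a linear subspace and $K(0)\subset Z^+$. Then there is $T\in L(Y,Z)$ with $Ty\le z$ for all $(y,z)\in K$.*

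*Proof.* Consider the convex cones $M$ with $K\subset M\subset W\times Z$ and $M(0)\subset Z^+$. The union of a nonempty chain of such cones is another one, so Zorn's lemma gives a maximal $M$. We claim that, for $y\in W$ and $c\in Z$,
$$c\le M(y)\iff(-y,-c)\in M.\tag{2.1}$$

If $(-y,-c)\in M$ and $z\in M(y)$, then $z-c\in M(0)\subset Z^+$. Conversely, let $c\le M(y)$. The fibre over $0$ of the convex cone $M+R^+(-y,-c)$ consists of the elements $z-\lambda c$ with $\lambda\ge0$ and $z\in M(\lambda y)$. They lie in $Z^+$, because $z\in M(0)$ if $\lambda=0$, and $z/\lambda\in M(y)$ if $\lambda>0$. By maximality this cone is $M$, which proves (2.1).

Thus the set of lower bounds of $M(y)$ is $-M(-y)$. All fibres over $W$ are nonempty, so
$$Ty=\inf M(y)$$
exists for $y\in W$. Since $Ty$ is a lower bound, $Ty\le M(y)$. Since it is the greatest one, $-Ty\le M(-y)$. By (2.1), these two inequalities say that $(y,Ty)\in M\cap(-M)$. Conversely, if $(y,c)\in M\cap(-M)$, then $c\in M(y)$ and $c\le M(y)$, so $c=Ty$.

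The graph of $T$ is therefore the linear subspace $M\cap(-M)$, and so $T$ is linear on $W$. We have $Ty\le K(y)$ because $K\subset M$. Extend $T$ linearly to $Y$, by zero on an algebraic complement of $W$. ∎

With $\Phi:D\subset X\times Y\to Z$ one associates the *primal*, *relaxed primal* and *dual* problems
$$(\mathrm P)\quad\inf_x\Phi(x,0),\qquad(\overline{\mathrm P})\quad\inf_x\operatorname{co}\Phi(x,0),\qquad(\mathrm D)\quad\sup_T\,[-\Phi^c(0,T)].$$
In each of them the variable runs over the set where the objective is defined. The next statement is [9, Th. 2.3].

**Theorem 2.2.** *Let $Z$ have the l.u.b.p. and let $\Phi:D\subset X\times Y\to Z$. Suppose that $0\in{}^i\operatorname{co}P_Y(D)$ and that*
$$v=\inf\{z\mid x\in X,\ (x,0,z)\in\operatorname{co}(\operatorname{epi}\Phi)\}$$
*exists. Then:*

(*i*) $\operatorname{co}\Phi$ *exists;*

(*ii*) $\inf\{\operatorname{co}\Phi(x,0)\mid(x,0)\in\operatorname{co}D\}=v=\max\{-\Phi^c(0,T)\mid(0,T)\in\tilde D\}$;

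(*iii*) *$x_0$ is an optimal solution of* (P) *and $\min\mathrm P=\max\mathrm D$ if and only if $(0,T)\in\partial\Phi(x_0,0)$ for some $T\in L(Y,Z)$.*

*Proof.* Put $E=\operatorname{co}(\operatorname{epi}\Phi)$ and
$$K=\operatorname{cone}\{(y,z-v)\mid(x,y,z)\in E\}.$$
This is a convex cone. Its projection $P_Y(K)=\operatorname{cone}\operatorname{co}P_Y(D)$ is a linear subspace by the interiority hypothesis, and $K(0)\subset Z^+$ by the definition of $v$. Theorem 2.1 gives $T_0\in L(Y,Z)$ with
$$v+T_0y\le z\qquad\forall(x,y,z)\in E.\tag{2.2}$$

(*i*) For $(x,y)\in\operatorname{co}D=P_{X\times Y}(E)$, the set $\{z\mid(x,y,z)\in E\}$ is nonempty, and it is bounded below by (2.2). Hence it has an infimum.

(*ii*) An element of $Z$ lies below all the values $\operatorname{co}\Phi(x,0)$ exactly when it lies below every $z$ with $(x,0,z)\in E$ for some $x$. This gives the first equality. Next, for $w\in Z$ and $T\in L(Y,Z)$,
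$$\begin{aligned}(0,T)\in\tilde D\ \text{ and }\ w\le-\Phi^c(0,T)&\iff w+Ty\le\Phi(x,y)\quad\forall(x,y)\in D\\&\iff w+Ty\le z\quad\forall(x,y,z)\in E.\end{aligned}\tag{2.3}$$
The first equivalence follows from the l.u.b.p. and the definition of $\Phi^c$. The second holds because the inequality $w+Ty\le z$ defines a convex set.

Let $(0,T)\in\tilde D$. Taking $w=-\Phi^c(0,T)$ in (2.3), and then $y=0$, gives $-\Phi^c(0,T)\le v$. On the other hand, (2.2) and (2.3) give $(0,T_0)\in\tilde D$ and $v\le-\Phi^c(0,T_0)$. So $\max\mathrm D=v$.

(*iii*) Both assertions require $(x_0,0)\in D$. For $w=\Phi(x_0,0)$, the middle condition in (2.3) says that $(0,T)\in\partial\Phi(x_0,0)$. Such a $T$ therefore exists if and only if $\Phi(x_0,0)\le\max\mathrm D=v$. Since $v\le\Phi(x,0)$ whenever $(x,0)\in D$, this inequality means precisely that $x_0$ is optimal for (P) and $\min\mathrm P=v$. ∎

**Remark 2.1.** Suppose that $Z^+\cap(-Z^+)\neq\{0\}$, so that infima are not unique. The proof of Theorem 2.1 still gives $(y,c)\in M\cap(-M)$ for every infimum $c$ of $M(y)$. Choose one for each vector of a basis of $W$, and define $T$ by linearity. Its graph is contained in $M\cap(-M)$, so $Ty\le M(y)$ by (2.1). Theorem 2.2 follows as before, with equalities in $Z$ read modulo $Z^+\cap(-Z^+)$.

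**Remark 2.2.** The two statements are known. Theorem 2.1 is a form of the Hahn–Banach–Kantorovich theorem; for this form and its relatives see [2], [5], [6], [10] and [9, Cor. 2.1].

The closest earlier ideas come from the scalar theory. There it is classical to obtain a half-space, and with it a hyperplane, from a maximal cone (see Kelley and Namioka [4]). Also, adjoining the ray $R^+(-y,-c)$ is the geometric counterpart of the step used to show that a minimal sublinear functional is linear (see Simons [7]). Our contribution is the use of (2.1), which for partially ordered $Z$ gives both the existence and the linearity of $T$. We have not met this argument in the literature.

**Remark 2.3.** We compare the proof with the three other routes known to us, counting in each case the proofs of the results it quotes.

a) The proof in [9] shows that a marginal operator exists on its whole domain (Prop. 1.5) and is convex (Prop. 1.4). It then quotes the subgradient theorem (Th. 1.1) and translates the conclusion by means of conjugate sets. None of these steps is needed here, and the existence of $\operatorname{co}\Phi$ is read directly from (2.2).

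b) One can form $p(y)=\inf K(y)$ and take a minimal sublinear operator $q\le p$, following the scalar method of [7]. This requires three operators defined by infima: $p$, the infimum of a chain, and
$$u\mapsto\inf_{\lambda\ge0}\,[q(u+\lambda y)-\lambda q(y)].$$
Each must be shown to exist and to be sublinear, and then the linearity of $q$ must be deduced. Our proof of Theorem 2.1 defines one operator by an infimum and verifies neither subadditivity nor homogeneity for it.

c) One can apply the classical one-dimensional extension directly to $K$ (compare the extension of linear selections in [8]). One orders the partially defined operators $T:W_0\to Z$ and glues them along chains. For $e\in W\setminus W_0$ one proves
$$Tu'-z'\le z-Tu\qquad\text{whenever } u,u'\in W_0,\quad(u+e,z),\,(u'-e,z')\in K.$$
One then interpolates a value for $Te$, defines the operator on $W_0\oplus Re$, and checks domination for each sign of the coefficient of $e$. In our proof Zorn's lemma acts on sets under inclusion, and only one ray is adjoined. The displayed inequality is needed only with $u=u'=0$, where it is the defining condition $M(0)\subset Z^+$. The opposite direction is handled by applying (2.1) at $-y$.

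## 3. Applications

The theorems on which the other proofs depend follow from Theorem 2.1 by a choice of $K$. The first part below is Zowe's theorem [11], and the second is that of Hahn, Banach and Kantorovich.

**Corollary 3.1.** *Let $Z$ have the l.u.b.p.*

(*i*) *If $f:F\subset Y\to Z$ is convex and $y_0\in{}^iF$, then some $T\in L(Y,Z)$ satisfies $T(y-y_0)\le f(y)-f(y_0)$ for all $y\in F$.*

(*ii*) *If $p:Y\to Z$ is sublinear, $Y_0\subset Y$ is a linear subspace, and $S\in L(Y_0,Z)$ satisfies $S\le p$ on $Y_0$, then $S$ has an extension $T\in L(Y,Z)$ with $T\le p$.*

*Proof.* For (*i*), apply Theorem 2.1 to $K=\operatorname{cone}(\operatorname{epi}f-(y_0,f(y_0)))$. Here $P_Y(K)=\operatorname{cone}(F-y_0)$ is a linear subspace and $K(0)=Z^+$.

For (*ii*), take $K=\operatorname{epi}p+\{(u,Su)\mid u\in Y_0\}$. Then $P_Y(K)=Y$, and $K(0)\subset Z^+$ because $S\le p$ on $Y_0$. The resulting $T$ satisfies $T\le p$ on $Y$ and $T\le S$ on $Y_0$. Applying the last inequality at $u$ and at $-u$ gives $T=S$ on $Y_0$. ∎

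**Remark 3.1.** Over ZF, Theorem 2.2, asserted for all $Z$ with the l.u.b.p., implies the axiom of choice. So no proof of the full statement can replace Zorn's lemma by a weaker principle.

Indeed, let $Z$ be any linear subspace of $Y$, ordered by $Z^+=\{0\}$. It has the l.u.b.p., since its nonempty sets bounded above are singletons. Take $X=\{0\}$, $D=\{0\}\times Z$ and $\Phi(0,y)=y$. Then $v=0$, and a solution $T$ of (D) is a linear projection of $Y$ onto $Z$.

The passage from such projections to choice goes back to Bleicher [1]. Given disjoint nonempty sets $A_j$, let $Y$ be the space of finitely supported real functions on their union. Let $Z$ consist of those functions whose sum over each $A_j$ is zero, and let $\delta_a$ be the indicator of $\{a\}$. The function $\delta_a-T\delta_a$ is the same for all $a\in A_j$, and its sum over $A_j$ is $1$. Its support therefore singles out a nonempty finite subset of $A_j$. This is the axiom of multiple choice, which is equivalent in ZF to the axiom of choice [3, Th. 9.1].
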